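# Adaptive Minimax Rates and Nearly Optimal Sparsity for Relevance Vector Machines with Learned Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The relevance vector machine (RVM) fits one prior variance per observation by maximizing the marginal likelihood, or evidence. We study it with Gaussian kernels whose bandwidth shrinks with the sample size or is learned from the data. Maximizing the evidence over the bandwidth can fail: the bandwidth collapses and the fitted values are inconsistent. We bound the evidence that the RVM can extract from noise by the number of occupied cells at the scale of the bandwidth, up to logarithms. Subtracting this amount gives a rule that attains the minimax rate $n^{-2\alpha/(2\alpha+\varrho)}$ up to logarithms. It adapts to the smoothness $\alpha$, the intrinsic dimension $\varrho$ and the set of relevant inputs, and the inputs need not have a density. The rate holds at the global maximum and at every iterate of the usual ascent algorithms from a suitable equal-variance start. For polynomially separated inputs, every local maximum so reached has at most $n^{\varrho/(2\alpha+\varrho)}$ relevance vectors up to logarithms, which cannot be improved in general.

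## 1 INTRODUCTION

Regression with Gaussian kernels is a standard tool of machine learning and statistics. Its theory is well developed for support vector machines (Eberts and Steinwart, 2013) and for Gaussian processes (van der Vaart and van Zanten, 2009). Both attain minimax rates up to logarithms when the bandwidth shrinks appropriately, and the bandwidth can be learned from the data. Hamm and Steinwart (2021) showed that the rate for support vector machines depends only on the box-counting dimension of the inputs. These predictors are not sparse, however. Least squares versions use all $n$ kernel functions, and the number of support vectors in noisy classification is linear in $n$ (Steinwart, 2003).

The relevance vector machine (Tipping, 2001) was designed to remove this drawback. It gives each of the $n$ kernel weights its own prior variance and estimates the variances by maximizing the evidence. In experiments most of them vanish while the predictions remain accurate. Tipping also proposed learning the kernel's input scales from the evidence.

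Existing theory does not say whether this procedure is as accurate as the dense methods, or how many kernels it needs for that accuracy. Faul and Tipping (2002) analyzed the stationary points of the evidence. Wipf and Rao (2004) bounded the number of nonzero variances at local optima by the number of observations, which is no restriction for the RVM. Dixit and Roy (2021) showed that the flat hyperprior gives an improper posterior. Fang and Ghosh (2022) proved posterior contraction for a hierarchical variant whose variances are integrated against shrinkage priors. Xiao and Slock (2026) treated evidence maximization for matrices with independent Gaussian entries. The difficulty with the original method is that $n$ variances are tuned on $n$ observations without a penalty. If the kernel matrix is the identity and the responses are Gaussian noise of known variance, about 32% of the weights are retained.

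In this work we prove bounds on the evidence that are uniform in the bandwidth. They give minimax rates, a nearly optimal number of relevance vectors, and an adaptive rule for selecting the kernel. We bound the objective at a comparator whose large coefficients cost only a logarithm, and deduce effective sparsity from that bound. Bai et al. (2020) use this scheme for Student-$t$ variational inference in linear models, and the logarithmic cost also appears in Dalalyan and Tsybakov (2012). There a small prior scale makes each active coefficient expensive. The RVM has no such scale, and our main technical step shows that the Gaussian kernel imposes a comparable cost by itself.

## 2 PRELIMINARIES

### 2.1 Nonparametric Regression

We observe independent, identically distributed pairs
$$Y_i=f_0(X_i)+\epsilon_i,\qquad X_i\in[0,1]^p,\qquad i=1,\dots,n.$$
Let $P$ be the law of $X_1$ and $\|\cdot\|_P$ the $L^2(P)$ norm. Write $Y$, $\epsilon$ and $f=(f_0(X_i))_i$ for the corresponding vectors, $\|\cdot\|$ for the Euclidean norm, and $\ell=\log n$. For $J\subseteq\{1,\dots,p\}$, let $x^J$ be the subvector of $x$ indexed by $J$.

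We fix a bound $d$ on the number of inputs that a kernel may use, and allow $d\le p\le n^a$ for a constant $a$. The classical setting is $p=d$.

**Condition 2.1** We have $|f_0|\le B$, $\mathbb E\epsilon_1^2=\sigma_0^2>0$, and $\mathbb E(e^{t\epsilon_1}\mid X_1)\le e^{\tau^2t^2/2}$ for all real $t$.

**Condition 2.2** We have $f_0(x)=g_0(x^{J_0})$, where $1\le|J_0|\le d$ and $g_0$ has norm at most $B$ in the Hölder space $C^\alpha([0,1]^{J_0})$, with $\alpha>0$.

**Condition 2.3** There are $\varrho\ge1$ and $D>0$ such that, for every $h\in(0,1]$, the support of $X_1^{J_0}$ meets at most $Dh^{-\varrho}$ cells of the grid of side $h$.

**Remark:** The noise may be heteroscedastic and non-Gaussian. Condition 2.3 always holds with $\varrho=|J_0|$, and it holds with smaller $\varrho$ on lower-dimensional manifolds and fractals. Our procedure uses only $d$ and $B$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $a$ and the constants in the conditions in force. They may change between lines, and $n$ is larger than such a constant.

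### 2.2 Relevance Vector Machine and Evidence

**Kernels.** For $\theta=(J,h)$ let
$$k_\theta(x,x')=\exp\{-\|x^J-x'^J\|^2/(2h^2)\},\qquad K=(k_\theta(X_i,X_j))_{i,j\le n}.$$
Let $b_\theta$ be the number of cells of the grid of side $h$ that contain some $X_i^J$. The candidate kernels are
$$\Theta_0=\{(J,h):1\le|J|\le d,\ h\in\{1,\tfrac12,\tfrac14,\dots\},\ h\ge1/n\},\qquad \Theta=\{\theta\in\Theta_0:b_\theta\le n/\ell^{2d+2}\}.$$
Note that $|\Theta_0|\le n^C$.

**Evidence.** The RVM, without an intercept, uses the working model $Y\mid w\sim\mathcal N(Kw,\sigma^2I)$ with independent weights $w_j\sim\mathcal N(0,\sigma^2\gamma_j)$. For $\gamma\in[0,\infty)^n$ put
$$\Gamma=\operatorname{diag}(\gamma),\qquad M_\gamma=I+K\Gamma K,\qquad \Phi(\gamma)=\log\det M_\gamma,\qquad Q(\gamma)=Y^TM_\gamma^{-1}Y.$$
Up to an additive constant, minus twice the log evidence is
$$L_\theta(\gamma,\sigma)=n\log\sigma^2+\Phi(\gamma)+Q(\gamma)/\sigma^2 .$$
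We always impose the floor $\sigma^2\ge1/n$. The variances $\gamma_j$ are neither bounded nor penalized.

The posterior mean is $w=\Gamma KM_\gamma^{-1}Y$, and the predictor is $f_\gamma=\sum_jw_jk_\theta(X_j,\cdot)$. A bar, as in $\bar f_\gamma$, denotes clipping to $[-B,B]$. Since $Y-Kw=M_\gamma^{-1}Y$,
$$Q(\gamma)=\|Y-Kw\|^2+\sum_{j:\gamma_j>0}w_j^2/\gamma_j\le\|Y\|^2. \tag{1}$$
The *relevance vectors* are the distinct points $X_j^J$ with $\gamma_j>0$. Their number is $\operatorname{rv}(\gamma)$.

## 3 THEORETICAL RESULTS

We only ask that a fit have as much evidence as one model with equal variances.

**Condition 3.1** For each $\theta\in\Theta$, the fit $(\hat\gamma_\theta,\hat\sigma_\theta)$ satisfies
$$\hat L_\theta:=L_\theta(\hat\gamma_\theta,\hat\sigma_\theta)\le\min_\sigma L_\theta(n^{2d}\mathbf 1,\sigma).$$

A global minimizer exists, because $\Phi(\gamma)\ge\log(1+\max_j\gamma_j)$, and it satisfies the condition. So does every iterate of the algorithm in Section 4. Write $\hat f_\theta$ for the clipped predictor of the fit.

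We compare the objective with $L_0=n\log(\|\epsilon\|^2/n)+n$, the value available to an oracle who knows $f_0$. The first theorem is an upper bound.

**Theorem 3.1** *Under Conditions 2.1, 2.2 and 3.1, with probability at least $1-C/n$, every $\theta=(J_0,h)\in\Theta$ satisfies*
$$\hat L_\theta\le L_0+C\,(nh^{2\alpha}+b_\theta\ell^{d+1}).$$

The second theorem limits what can be gained by fitting the noise.

**Theorem 3.2** *Under Condition 2.1, with probability at least $1-C/n$, the following holds for all $\theta\in\Theta$ and all $(\gamma,\sigma)$ with $L_\theta(\gamma,\sigma)\le L_0+n$:*
$$L_\theta(\gamma,\sigma)\ge L_0+c\,\{n\|\bar f_\gamma-f_0\|_P^2+\Phi(\gamma)\}-C\,b_\theta\ell^{d+1}.$$

**Remark:** The $n$ free variances thus behave like $b_\theta$ parameters, up to logarithms. Neither smoothness of $f_0$ nor any property of $P$ is needed.

As in penalized model selection (Barron et al., 1999), we select the kernel by correcting for the last term:
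$$\hat\theta\in\arg\min_{\theta\in\Theta}\{\hat L_\theta+b_\theta\ell^{d+2}\}. \tag{2}$$
The correction does not involve $\gamma$, so the fit for each kernel is an ordinary RVM. Put $m_n=n^{\varrho/(2\alpha+\varrho)}$. Let $\theta_*=(J_0,h_*)$, where $h_*$ is the smallest power of two that is at least $n^{-1/(2\alpha+\varrho)}$.

**Theorem 3.3** *Under Conditions 2.1–2.3 and 3.1, with probability at least $1-C/n$,*
$$\|\hat f_{\theta_*}-f_0\|_P^2\le Cn^{-2\alpha/(2\alpha+\varrho)}\ell^{d+1},\qquad \|\hat f_{\hat\theta}-f_0\|_P^2\le Cn^{-2\alpha/(2\alpha+\varrho)}\ell^{d+2}.$$
*The event does not depend on which fits satisfying Condition 3.1 are used.*

**Remark:** For integer $\varrho\le d$ the exponent is minimax (Stone, 1982). The first bound equals the support vector machine rate of Hamm and Steinwart (2021, Corollary 3.4), including the power of the logarithm. One more logarithm pays for not knowing $\alpha$, $\varrho$ and $J_0$.

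The next theorem counts the variances that are exactly nonzero.

**Theorem 3.4** *Let $\theta=(J,h)$ with $|J|\le d$ and $h\le1$. Suppose that distinct points among the $X_i^J$ are at least $n^{-a'}$ apart. For every $Y$, every $\sigma$ and every local minimizer $\gamma$ of $L_\theta(\cdot,\sigma)$,*
$$\operatorname{rv}(\gamma)\le C\,\{b_\theta\ell^d+\Phi(\gamma)/\ell\}, \tag{3}$$
*where $C$ depends only on $d$ and $a'$. On the event of Theorem 3.3, fits that meet these hypotheses therefore satisfy*
$$\operatorname{rv}(\hat\gamma_{\theta_*})\le Cm_n\ell^{d},\qquad \operatorname{rv}(\hat\gamma_{\hat\theta})\le Cm_n\ell^{d+1}.$$

**Remark:** If the coordinates of $X_1$ have uniformly bounded marginal densities, a union bound gives the separation for all $J$ with $a'=a+3$ and probability $1-O(1/n)$. It also holds for inputs recorded on a grid of polynomial mesh.

No method built from these kernels can be substantially sparser at the same accuracy.

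**Proposition 3.1** *Let $p=d$, let $P$ be uniform, and let $1\le k\le n$. There is an $f_0$ satisfying Condition 2.2 such that, with probability at least $1/2$, for every $\theta\in\Theta_0$ and every linear combination $g$ of at most $k$ functions $k_\theta(X_j,\cdot)$,*
$$\|\bar g-f_0\|_P^2\ge c\,(k\ell)^{-2\alpha/d}.$$

**Remark:** For $\varrho=d$, the accuracy in Theorem 3.3 therefore requires at least $m_n/\ell^C$ kernels in the worst case.

Finally, the correction in (2) cannot be replaced by an unrestricted search for the highest evidence.

**Proposition 3.2** *Let $p=d$, $J=\{1,\dots,d\}$, and let $P$ have no atoms. Let $\epsilon_1\sim\mathcal N(0,\sigma_0^2)$ be independent of $X_1$, and let $|f_0|\le\sigma_0/2$. Suppose $(h,\gamma,\sigma)$ comes within $1$ of the infimum of $L_{(J,h)}(\gamma,\sigma)$ over $h\in\{1,\frac12,\frac14,\dots\}$, $\gamma$ and $\sigma$. Then, with probability tending to one,*
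$$h\le2(\ell^{2d+2}/n)^{1/d}\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\{f_\gamma(X_i)-f_0(X_i)\}^2\ge\frac{\sigma_0^2}{200}.$$

## 4 IMPLEMENTATION

### 4.1 Updating Equations

Let $K_j$ be the $j$th column of $K$, and let $M_{-j}$ be $M_\gamma$ with $\gamma_j$ set to zero. Exact minimization over $\gamma_j$ (Faul and Tipping, 2002) and over $\sigma$ gives
$$\gamma_j\leftarrow\frac{\{(K_j^TM_{-j}^{-1}Y)^2/\sigma^2-K_j^TM_{-j}^{-1}K_j\}_+}{(K_j^TM_{-j}^{-1}K_j)^2},\qquad \sigma^2\leftarrow\frac{\max\{Q(\gamma),1\}}n. \tag{4}$$

### 4.2 Kernel Selection

**Algorithm 1** RVM with a learned Gaussian kernel.

1. For each $\theta\in\Theta$, start from $\gamma=\lambda\mathbf 1$. Choose $\sigma$ and $\lambda$ to minimize $L_\theta$, with $\lambda$ in a finite grid that contains $n^{2d}$.
2. Apply (4), or any other update that does not increase $L_\theta$, any number of times.
3. Return $\hat f_{\hat\theta}$, with $\hat\theta$ given by (2).

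Each sweep takes polynomially many arithmetic operations for fixed $d$. Theorem 3.3 applies under any stopping rule, so neither early stopping nor global optimization is needed. Theorem 3.4 applies at any local minimizer that is reached.

## 5 DISCUSSION

The Gaussian RVM matches the known learning rates of dense kernel methods, and its sparsity is optimal up to logarithms. After an explicit correction, its evidence also selects the kernel adaptively.

The constants grow quickly with $d$, and the correction is calibrated for large samples. We do not bound the number of sweeps needed to reach a local minimizer. Proposition 3.2 concerns the error at the design points only. Rates for the logistic RVM, and for ascent started from the empty model, are not covered.

## References

Bai, J., Song, Q. and Cheng, G. (2020). Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887.

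Barron, A., Birgé, L. and Massart, P. (1999). Risk bounds for model selection via penalization. *Probab. Theory Related Fields* 113.

Dalalyan, A. and Tsybakov, A. (2012). Sparse regression learning by aggregation and Langevin Monte-Carlo. *J. Comput. System Sci.* 78.

Dixit, A. and Roy, V. (2021). Posterior impropriety of some sparse Bayesian learning models. *Statist. Probab. Lett.* 171.

Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. *Electron. J. Stat.* 7.

Fang, X. and Ghosh, M. (2022). Posterior consistency for Bayesian relevance vector machines. arXiv:2202.05422.

Faul, A. and Tipping, M. (2002). Analysis of sparse Bayesian learning. *NIPS* 14.

Gu, M. and Eisenstat, S. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

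Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49. arXiv:2003.06202.

Hsu, D., Kakade, S. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.

Schoenberg, I. J. (1942). Positive definite functions on spheres. *Duke Math. J.* 9.

Steinwart, I. (2003). Sparseness of support vector machines. *JMLR* 4.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Tipping, M. (2001). Sparse Bayesian learning and the relevance vector machine. *JMLR* 1.

van der Vaart, A. and van Zanten, J. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.* 37.

Wipf, D. and Rao, B. (2004). Sparse Bayesian learning for basis selection. *IEEE Trans. Signal Process.* 52.

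Xiao, F. and Slock, D. (2026). Large-system analysis of sparse Bayesian learning. arXiv:2609.06560.

# APPENDIX

## A DETAILED PROOFS

For a given $\theta$, put $b=b_\theta$ and $Z_i=X_i^J/h$, padded with zeros to lie in $\mathbb R^d$. Let $\rho_v$ be the $\mathcal N(0,vI_d)$ density. Define the unit vectors $\phi_z(\omega)=e^{\mathrm i\langle\omega,z\rangle}$ in the complex space $L^2(\rho_1)$. Then $K$ is the Gram matrix of the vectors $\phi_j:=\phi_{Z_j}$.

For a positive semidefinite matrix or operator $G$, let $\nu(G,t)$ count its eigenvalues above $t$. Write $G_T$ for a principal submatrix. If $G$ is the Gram matrix of $v_1,\dots,v_n$, its nonzero eigenvalues are those of $\sum_jv_jv_j^*$. We use three standard facts.

**(F1)** $\nu(G+G',t+t')\le\nu(G,t)+\nu(G',t')$.

**(F2)** If $\sum_j\operatorname{dist}(v_j,F)^2\le t$ for a subspace $F$, then $\nu(G,t)\le\dim F$. Conversely, the leading eigenspace $F$ of $\sum_jv_jv_j^*$ of dimension $\nu(G,t)$ has $\operatorname{dist}(v_j,F)^2\le t$ for every $j$.

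**(F3)** (Gu and Eisenstat, 1996.) Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$, with $\lambda_r>0$ and $\lambda_{n+1}:=0$. Some $T$ of size $r$ has $\lambda_{\min}(G_T)\ge\lambda_r/n^2$ and $\operatorname{dist}(v_j,\operatorname{span}\{v_i:i\in T\})^2\le n^2\lambda_{r+1}$ for every $j$.

The first lemma is the usual Taylor bound on the numerical rank.

**Lemma A.1** *For $t\ge\ell$, we have $\nu(K,e^{-t})\le Cbt^d$.*

**Proof.** Let $z$ lie in a unit cell with center $z_0$. Expand $e^{\mathrm i\langle\omega,z-z_0\rangle}$ to degree $m-1$. The squared $L^2(\rho_1)$ norm of the remainder is at most
$$(2m-1)!!\,(d/4)^m/(m!)^2\le(d/2)^m/m!.$$
This is at most $e^{-t}/n$ for $m=\lceil Ct\rceil$. The resulting approximations of $\phi_z$ on one cell lie in a space of dimension at most $m^d$. Apply (F2) to the sum of these spaces over the $b$ occupied cells. ∎

**Proof of Theorem 3.1.** By Bernstein's inequality, with probability at least $1-1/n$,
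$$n\sigma_0^2/2\le\|\epsilon\|^2\le2n\sigma_0^2. \tag{5}$$
Let $\gamma=\lambda\mathbf 1$ with $\lambda=n^{2d}$, so that $M:=M_\gamma=I+\lambda K^2$. The eigenvalues of $K$ are at most $n$, so Lemma A.1 gives
$$\Phi(\gamma)\le\nu(K,n^{-d-1})\log(1+\lambda n^2)+1\le Cb\ell^{d+1}.$$

The reproducing kernel Hilbert space $\mathcal H$ of $k_\theta$ contains a function $g$ with $\|g-f_0\|_\infty\le Ch^\alpha$ and $\|g\|_{\mathcal H}^2\le Ch^{-d}$ (van der Vaart and van Zanten, 2009, Lemma 4.3). Their construction convolves an extension of $g_0$ with a band-limited kernel, and the constants depend on $g_0$ only through its Hölder norm. For $h$ bounded away from zero, $g=0$ suffices.

The vector $(g(X_i))_i$ equals $K^{1/2}v$ for some $v$ with $\|v\|\le\|g\|_{\mathcal H}$. Since $x/(1+\lambda x^2)\le1/(2\sqrt\lambda)$ and $h\ge1/n$,
$$f^TM^{-1}f\le2n\|g-f_0\|_\infty^2+\|g\|_{\mathcal H}^2/\sqrt\lambda\le C(nh^{2\alpha}+1).$$

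The vector $M^{-1}f$ depends only on the inputs. Hence, with probability at least $1-1/n$, for all $\theta\in\Theta_0$,
$$2\epsilon^TM^{-1}f\le C\sqrt\ell\,\|M^{-1}f\|\le f^TM^{-1}f+C\ell.$$
It follows that $Q(\gamma)\le\|\epsilon\|^2+C(nh^{2\alpha}+\ell)$. For $\sigma^2=\|\epsilon\|^2/n$ we have
$$L_\theta(\gamma,\sigma)-L_0=\Phi(\gamma)+\{Q(\gamma)-\|\epsilon\|^2\}/\sigma^2.$$
Now use (5) and Condition 3.1. ∎

The next lemma raises an approximation error to a power while multiplying the dimension by a constant. It is an analytic counterpart of the fact that the $q$th power of a polynomial ideal in $d$ variables has at most $q^d$ times the codimension of the ideal. For an integer $q\ge2$, let $\psi_z$ be the function $e^{\mathrm i\langle\omega,z\rangle}$ regarded as a unit vector in $L^2(\rho_{1/q})$, and put $\psi_j=\psi_{Z_j}$.

**Lemma A.2** *For every finite-dimensional subspace $E\subset L^2(\rho_{1/q})$ there is a subspace $F\subset L^2(\rho_1)$ with $\dim F\le2q^{d+1}\dim E$ and*
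$$\operatorname{dist}(\phi_z,F)^2\le2\operatorname{dist}(\psi_z,E)^{2q}\qquad\text{for all }z\in\mathbb R^d.$$

**Proof.** The map $(\Lambda g)(\omega_1,\dots,\omega_q)=g(\omega_1+\dots+\omega_q)$ is an isometry from $L^2(\rho_1)$ into $L^2(\rho_{1/q})^{\otimes q}$, and $\Lambda\phi_z=\psi_z^{\otimes q}$.

Fix a unit vector $e\in L^2(\rho_{1/q})$. The operator $(e^*\otimes I)\Lambda$ sends $g$ to
$$\int\overline{e(u)}\,g(u+s)\rho_{1/q}(u)\,du,$$
a function of $s=\omega_2+\dots+\omega_q$, which has density $\rho_{1-1/q}$. Its integral kernel with respect to $\rho_1(\omega)d\omega$ is $\overline{e(\omega-s)}\rho_{1/q}(\omega-s)/\rho_1(\omega)$. Its squared Hilbert–Schmidt norm is therefore
$$\int|e(u)|^2\rho_{1/q}(u)\left[\int\frac{\rho_{1/q}(u)\rho_{1-1/q}(\omega-u)}{\rho_1(\omega)}\,d\omega\right]du.$$
The inner integrand is the conditional density of $\omega_1$ at $u$, given that the sum is $\omega$. It equals $\rho_{(q-1)/q^2}(u-\omega/q)$, whose integral over $\omega$ is $q^d$. So the squared norm is $q^d$.

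Let $\Pi$ project onto $E^\perp$, and set $W=\Lambda^*(I-\Pi^{\otimes q})\Lambda$. Then $0\preceq W\preceq I$. The projection $I-\Pi^{\otimes q}$ is dominated by the sum, over the $q$ factors, of the projection onto $E$ in that factor. Summing the preceding calculation over the factors and over an orthonormal basis of $E$ gives $\operatorname{tr}W\le q^{d+1}\dim E$.

Let $F$ be spanned by the eigenvectors of $W$ with eigenvalue above $1/2$. It has the stated dimension, and
$$\tfrac12\operatorname{dist}(\phi_z,F)^2\le\langle\phi_z,(I-W)\phi_z\rangle=\|\Pi\psi_z\|^{2q}.\qquad∎$$

We deduce that a small log determinant makes the predictor nearly sparse.

**Lemma A.3** *There is a constant $C_0$ with the following property. For every $\gamma$ there is a set $T\subseteq\{1,\dots,n\}$ such that*
$$|T|\le C\{bU^d+\Phi(\gamma)/U\}\qquad\text{for all }U\ge C_0\ell, \tag{6}$$
*and $f_\gamma$ is within $n^{-5/2}\|Y\|$ in supremum norm of $\operatorname{span}\{k_\theta(X_j,\cdot):j\in T\}$.*

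**Proof.** For $x\in[0,\infty)^n$ let $G(x)=\sum_jx_j\phi_j\phi_j^*$. Put $N=\nu(G(\gamma),n^{-8})$. We first show that $N$ obeys the bound in (6). Split $\gamma=\gamma'+\gamma''$, where $\gamma'$ keeps the entries that are at most $e^U$. By Lemma A.1,
$$\nu(G(\gamma'),n^{-8}/2)\le\nu(K,e^{-U}n^{-8}/2)\le CbU^d.$$

For the other entries, let $x_j=(\gamma_j'')^{1/4}$ and $r=\nu(G(x),2^{-d}n^{-3})$, and take $q=4$. Since $\rho_{1/4}\le2^d\rho_1$, the Gram matrix of the vectors $\sqrt{x_j}\psi_j$ is dominated by $2^d$ times that of the vectors $\sqrt{x_j}\phi_j$. By (F2), some $E$ of dimension at most $r$ has $x_j\operatorname{dist}(\psi_j,E)^2\le n^{-3}$ for all $j$. Lemma A.2 gives $F$ with $\gamma_j''\operatorname{dist}(\phi_j,F)^2\le2n^{-12}$ for all $j$. By (F2) again,
$$\nu(G(\gamma''),n^{-8}/2)\le2\cdot4^{d+1}r.$$

To bound $r$, note that $\sqrt{\gamma_j}\ge e^{U/4}x_j$. So $G(\sqrt\gamma)$ has at least $r$ eigenvalues above $e^{U/4}2^{-d}n^{-3}\ge e^{U/8}$. Its nonzero eigenvalues are those of $\Gamma^{1/4}K\Gamma^{1/4}$, and hence those of $K\Gamma^{1/2}$. By Weyl's product inequality, the $r$ largest singular values $s_i$ of $K\Gamma^{1/2}$ have product at least $e^{rU/8}$. Thus
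$$\Phi(\gamma)=\sum_i\log(1+s_i^2)\ge rU/4.$$
With (F1), this proves the bound on $N$.

By (F3), some $T$ of size $N$ has $\gamma_j\operatorname{dist}(\phi_j,\operatorname{span}\{\phi_i:i\in T\})^2\le n^{-6}$ for all $j$. If $N=0$, the empty set has this property. By Cauchy–Schwarz and (1), the distance of $\sum_jw_j\phi_j$ from this span is at most
$$n^{-3}\sum_{j:\gamma_j>0}|w_j|/\sqrt{\gamma_j}\le n^{-5/2}\|Y\|.$$
The projection has real coefficients because $K$ is real. Taking inner products with the unit vectors $\phi_z$ gives the supremum bound. ∎

The next lemma collects the probabilistic estimates. Let $\Pi_{\theta,T}$ project $\mathbb R^n$ onto the span of $f$ and the columns $K_j$, $j\in T$.

**Lemma A.4** *Under Condition 2.1, with probability at least $1-C/n$, for all $\theta\in\Theta_0$, all $T$ and all $g\in\operatorname{span}\{k_\theta(X_j,\cdot):j\in T\}$,*
$$\|\Pi_{\theta,T}\epsilon\|^2\le C(|T|+1)\ell,\qquad n\|\bar g-f_0\|_P^2\le C\sum_{i=1}^n\{g(X_i)-f_0(X_i)\}^2+C(|T|+1)\ell.$$

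**Proof.** There are at most $n^{r+C}$ pairs $(\theta,T)$ with $|T|=r$. Given the inputs, a projection $\Pi$ of rank $m$ satisfies $\|\Pi\epsilon\|^2\le\tau^2(2m+3t)$ with probability at least $1-e^{-t}$ (Hsu et al., 2012). Take $t=C(r+1)\ell$ and a union bound to get the first claim.

For the second claim we use two results from Györfi et al. (2002).

- By their Theorems 9.4 and 9.5, for any probability measure and $\eta\le1$, the clipped elements of an $r$-dimensional function space have an $L^2$ cover of radius $\eta$ and size at most
$$(C/\eta)^{C(r+1)}. \tag{7}$$
- By their Theorem 11.2, for $m$ independent points and a class bounded by $B'$, the probability that some member has population norm above twice its empirical norm plus $\eta$ is at most $3\mathcal N\exp\{-m\eta^2/(288B'^2)\}$. Here $\mathcal N$ bounds the empirical $L^2$ covering numbers at radius $\sqrt2\eta/24$.

The claim is trivial if $(r+1)\ell\ge cn$, because $|\bar g-f_0|\le2B$. Otherwise condition on $(X_j)_{j\in T}$. The class of functions $\bar g-f_0$ is then fixed, and at least $n/2$ independent inputs remain. Apply the two results with $\eta^2=C(r+1)\ell/n$ and take a union bound. Finally, use $|\bar g-f_0|\le|g-f_0|$. ∎

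**Proof of Theorem 3.2.** Work on the events in (5) and Lemma A.4. Then $\|Y\|^2\le Cn$ and $|L_0|\le Cn$. Let $T$ be given by Lemma A.3, and put $\Pi=\Pi_{\theta,T}$ and $\Delta=Kw-f$. That lemma gives $\|(I-\Pi)\Delta\|\le Cn^{-3/2}$, so
$$2\epsilon^T\Delta\le2\|\Pi\epsilon\|\|\Delta\|+1\le\tfrac12\|\Delta\|^2+C(|T|+1)\ell.$$
By (1), $Q(\gamma)\ge\|\epsilon-\Delta\|^2$. Hence
$$Q(\gamma)\ge\|\epsilon\|^2+\tfrac12\|\Delta\|^2-C(|T|+1)\ell. \tag{8}$$
Applying Lemma A.4 to the approximant in Lemma A.3 also gives
$$n\|\bar f_\gamma-f_0\|_P^2\le C\|\Delta\|^2+C(|T|+1)\ell. \tag{9}$$

We next bound $\sigma$. Since $L_\theta\le Cn$ and $\sigma^2\ge1/n$, we have $\Phi(\gamma)\le Cn\ell$. Use (6) with $U=C_1\ell^2$, and recall that $b\le n/\ell^{2d+2}$. This gives
$$|T|\ell\le CC_1^dn/\ell+Cn/C_1.$$
Taking $C_1$ and then $n$ large, (5) and (8) yield $Q(\gamma)\ge n\sigma_0^2/4$. Therefore $\log\sigma^2+\sigma_0^2/(4\sigma^2)\le C$, which forces $c\le\sigma^2\le C$.

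For every $\sigma$ we have $n\log\sigma^2+\|\epsilon\|^2/\sigma^2\ge L_0$. By (8) and (9),
$$L_\theta(\gamma,\sigma)-L_0\ge\Phi(\gamma)+cn\|\bar f_\gamma-f_0\|_P^2-C(|T|+1)\ell.$$
Use (6) again, now with $U=C_2\ell$. For a large constant $C_2$, the subtracted term is at most $\Phi(\gamma)/2+Cb\ell^{d+1}$. ∎

**Proof of Theorem 3.3.** Work on the events of Theorems 3.1 and 3.2, which do not depend on the fits. We have $h_*\ge1/n$, $nh_*^{2\alpha}\le Cm_n$ and $b_{\theta_*}\le Cm_n$, so $\theta_*\in\Theta$. Theorem 3.1 gives $\hat L_{\theta_*}\le L_0+Cm_n\ell^{d+1}\le L_0+n$. By Theorem 3.2,
$$n\|\hat f_{\theta_*}-f_0\|_P^2+\Phi(\hat\gamma_{\theta_*})\le Cm_n\ell^{d+1}. \tag{10}$$
By (2), $\hat L_{\hat\theta}+b_{\hat\theta}\ell^{d+2}\le L_0+Cm_n\ell^{d+2}\le L_0+n$. Apply Theorem 3.2 at $\hat\theta$ and use $C\ell^{d+1}\le\ell^{d+2}/2$ to obtain
$$n\|\hat f_{\hat\theta}-f_0\|_P^2+\Phi(\hat\gamma_{\hat\theta})+b_{\hat\theta}\ell^{d+2}\le Cm_n\ell^{d+2}. \tag{11}$$
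Dividing (10) and (11) by $n$ proves the theorem. ∎

We turn to exact sparsity, under the hypotheses of Theorem 3.4. Put $S=KM_\gamma^{-1}K$. Then $S\preceq K^2\preceq nK$ and $0<S_{jj}\le n$. Let $u_0=C_3\ell$ for a large constant $C_3=C_3(d,a')$. Call a pair $\{i,j\}$ *$u$-degenerate* if $\det S_{\{i,j\}}<e^{-u}$.

The next lemma shows that, at a local minimizer, near dependence among relevance vectors is always visible on a pair. Its proof uses power series with nonnegative coefficients, as in Schoenberg (1942).

**Lemma A.5** *Let $u\ge u_0$. If a nonempty set $A\subseteq\{j:\gamma_j>0\}$ contains no $u$-degenerate pair, then $\lambda_{\min}(K_A)>e^{-6u}$.*

**Proof.** Assume $|A|\ge2$, since otherwise $K_A=1$. With $\zeta_j=K_j^TM_\gamma^{-1}Y/\sigma$, the derivatives in $\gamma$ are
$$\partial_jL_\theta=S_{jj}-\zeta_j^2,\qquad\partial_i\partial_jL_\theta=2\zeta_i\zeta_jS_{ij}-S_{ij}^2.$$
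On $A$ the gradient vanishes and the Hessian is positive semidefinite. So $R=(S_{ij}/(\zeta_i\zeta_j))_{i,j\in A}$ is a correlation matrix. Dividing the Hessian entries by $\zeta_i^2\zeta_j^2$ shows that
$$V=2R-R\circ R$$
is also a correlation matrix, where $\circ$ is the entrywise product.

We have $1-V_{ij}=(1-R_{ij})^2$, and so $R_{ij}=1-\sqrt{1-V_{ij}}$. The binomial series converges absolutely on $[-1,1]$ and gives
$$R=\sum_{m\ge1}c_mV^{\circ m},\qquad c_m=\frac{\binom{2m}m}{(2m-1)4^m}\ge\frac1{4m^2}.$$
The $c_m$ decrease, and every term is positive semidefinite by the Schur product theorem.

For $i\ne j$ in $A$, we know that $S_{ii}S_{jj}(1-R_{ij}^2)\ge e^{-u}$. Hence $S_{jj}\ge e^{-u}/n$ and $1-R_{ij}\ge e^{-u}/(2n^2)$. Thus $V_{ij}\le1-\eta$ with $\eta=e^{-2u}/(4n^4)$.

Take $m=\lceil n/\eta\rceil$. The function $v^{2m}(1+v)$ is nonnegative on $[-1,1]$. It is at most $1/(2m+1)$ on $[-1,0]$ and at most $2e^{-2n}$ on $[0,1-\eta]$. So $V^{\circ2m}+V^{\circ(2m+1)}$ has diagonal entries $2$ and off-diagonal entries in $[0,1/n]$, and it dominates $I$. Since $2m+1\le20n^5e^{2u}$,
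$$R\succeq c_{2m+1}I\succeq\frac{e^{-4u}}{1600\,n^{10}}I,\qquad K_A\succeq\frac{S_A}n\succeq\frac{e^{-5u}}{1600\,n^{12}}I\succ e^{-6u}I.\qquad∎$$

In the other direction, many degenerate pairs force a large log determinant.

**Lemma A.6** *Let $u\ge u_0$ and $\lambda_{\min}(K_A)\ge e^{-13u}$. Any family of disjoint $u$-degenerate pairs in $A$ has at most $C\Phi(\gamma)/u$ members.*

**Proof.** Take $q=112$. For $T\subseteq A$ let $E_T=\operatorname{span}\{\psi_i:i\in T\}$, and define
$$\operatorname{cl}(T)=\{j\in A:\operatorname{dist}(\psi_j,E_T)^2\le e^{-u/8}\}.$$
Lemma A.2 gives a subspace $F$ with
$$\sum_{j\in\operatorname{cl}(T)}\operatorname{dist}(\phi_j,F)^2\le2ne^{-14u}<e^{-13u}.$$
All eigenvalues of $K_{\operatorname{cl}(T)}$ are at least $e^{-13u}$. So (F2) implies $|\operatorname{cl}(T)|\le2q^{d+1}|T|$.

Suppose the family has $m$ pairs. Start with $T=\emptyset$, and repeatedly add to $T$ a pair from the family that avoids $\operatorname{cl}(T)$. When this stops, after $r$ steps, each of the $m$ disjoint pairs meets $\operatorname{cl}(T)$. Hence $m\le4q^{d+1}r$.

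We bound $\det K_T$ from below by Gram–Schmidt. The matrix $K$ is also the Gram matrix of the vectors $\psi_j\otimes\chi_j$, where $\chi_j$ is $e^{\mathrm i\langle\omega,Z_j\rangle}$ in $L^2(\rho_{1-1/q})$. Suppose $\{i,j\}$ is added to the current set $T'$.

- Test against $e\otimes\chi_i$ for unit vectors $e\perp E_{T'}$. This shows that the squared distance of the $i$th vector from the span of its predecessors is at least $e^{-u/8}$.
- Test against $e\otimes e'$ for unit vectors $e\perp E_{T'}$ and $e'\perp\chi_i$. This shows that the squared distance of the $j$th vector from the span of its predecessors, including the $i$th, is at least
$$e^{-u/8}\bigl(1-K_{ij}^{2(1-1/q)}\bigr)\ge e^{-u/8}(1-K_{ij})\ge e^{-u/8}n^{-2a'}/4.$$

The last inequality uses the separation and $h\le1$. The points indexed by $A$ are distinct because $K_A$ is nonsingular. Each pair thus contributes a factor of at least $e^{-u/3}$, and $\det K_T\ge e^{-ru/3}$.

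All eigenvalues of $M_\gamma^{-1}$ are at most one. By interlacing, its compression to the span of the columns $K_j$, $j\in T$, has determinant at least $\det M_\gamma^{-1}=e^{-\Phi(\gamma)}$. Also $(K^2)_T\succeq(K_T)^2$. Therefore
$$\det S_T\ge e^{-\Phi(\gamma)}\det(K^2)_T\ge e^{-\Phi(\gamma)-2ru/3}.$$
Fischer's inequality, applied to the $r$ degenerate pairs, gives $\det S_T\le e^{-ru}$. So $r\le3\Phi(\gamma)/u$. ∎

**Proof of Theorem 3.4.** Let $A_0\subseteq\{j:\gamma_j>0\}$ contain one index for each relevance vector, and put $r(t)=\nu(K_{A_0},e^{-t})$.

Fix $u\ge u_0$ with $r(12u)>0$. By (F3), some $A\subseteq A_0$ of size $r(12u)$ has $\lambda_{\min}(K_A)\ge e^{-12u}/n^2\ge e^{-13u}$. Remove from $A$ a maximal family of disjoint $u$-degenerate pairs. By Lemma A.6, at most $C\Phi(\gamma)/u$ indices are removed. The remainder contains no $u$-degenerate pair, so by Lemma A.5 and interlacing its size is at most $r(6u)$. Hence
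$$r(12u)\le r(6u)+C\Phi(\gamma)/u,$$
which also holds when $r(12u)=0$.

The Gaussian kernel matrix of distinct points is nonsingular, so $r(t)=\operatorname{rv}(\gamma)$ for large $t$. Sum the last display over $u=u_0,2u_0,4u_0,\dots$ and use Lemma A.1:
$$\operatorname{rv}(\gamma)\le r(6u_0)+2C\Phi(\gamma)/u_0\le C\{b\ell^d+\Phi(\gamma)/\ell\}.$$
This is (3). The two consequences follow from $b_{\theta_*}\le Cm_n$, (10) and (11). ∎

**Proof of Proposition 3.1.** Let $\eta=c_1(k\ell)^{-\alpha/d}$. For fixed inputs, (7) shows that the clipped combinations in the statement have an $L^2(P)$ cover of radius $\eta$ and size at most $e^{Ck\ell}$. For large $n$, this $C$ does not depend on $c_1$.

The Hölder ball contains at least $\exp(c\eta^{-d/\alpha})$ functions at pairwise $L^2(P)$ distance greater than $4\eta$, by the standard construction from disjoint bumps and the Varshamov–Gilbert bound. For small $c_1$, this packing is at least twice as large as the cover.

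Each center of the cover is within $2\eta$ of at most one element of the packing. So, for all inputs, at least half of the packing is farther than $\eta$ from every clipped combination. Averaging over the inputs gives one element with this property with probability at least $1/2$. ∎

**Proof of Proposition 3.2.** The inputs are almost surely distinct, so $K\to I$ as $h\to0$. Take $\sigma^2=1/n$ and $\gamma_i=nY_i^2$. By continuity in $K$ and Jensen's inequality, the infimum of the objective is at most
$$\sum_i\log(Y_i^2+1/n)+n\le2n\log\Bigl(\frac1n\sum_i|Y_i|+n^{-1/2}\Bigr)+n.$$

For a standard normal $\xi$, the even function $\mu\mapsto\mathbb E|\mu+\xi|$ has second derivative at most $\sqrt{2/\pi}$. It is therefore at most $\sqrt{2/\pi}(1+\mu^2/2)<0.898$ for $|\mu|\le1/2$. By the law of large numbers, with probability tending to one, $\|\epsilon\|\ge0.99\sigma_0\sqrt n$ and the fit satisfies
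$$n\log\{Q(\gamma)/n\}+n\le L_{(J,h)}(\gamma,\sigma)\le n\log(0.81\sigma_0^2)+n+1.$$
By (1), $\|Y-Kw\|\le0.91\sigma_0\sqrt n$. So $\|Kw-f\|\ge0.08\sigma_0\sqrt n$, which gives the error bound.

The same display gives $L_{(J,h)}(\gamma,\sigma)\le L_0-cn$. For kernels in $\Theta$, Theorem 3.2 gives $L_\theta\ge L_0-Cn/\ell^{d+1}$. Hence $(J,h)\notin\Theta$. Either $h<1/n$, or $(2/h)^d\ge b_{(J,h)}>n/\ell^{2d+2}$. Both cases imply the bound on $h$. ∎
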